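# One Additional Forward Pass Removes the Price of an Unknown Preconditioner in Strongly Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strongly convex stochastic optimization problem in $\mathbb R^d$ with smooth convex samples. The noise term of stochastic gradient descent depends on the inner product; let $\tau$ be its value for the best one. We ask how much is lost when that inner product is unknown and the error is measured at the points where gradients are evaluated. The answer depends on a single function value. If each sample is evaluated once more, without its gradient, a method that knows smoothness and convexity bounds attains expected error $(1+\delta)\tau/(2k)+O(k^{-3/2})$, with no continuity assumption on the Hessian. Without this evaluation, every method loses a factor of order $\sqrt d$ on some quadratic problem. On non-quadratic problems, a worst-case loss of $\sqrt d/\log d$ survives any burn-in. For additive Gaussian noise with known covariance, known problem bounds and small initial error, the factor $\sqrt d$ is attained on quadratics, and a factor $d^{2/3}$, up to logarithms, is attained for the cumulative error on all smooth strongly convex objectives.

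## 1. Introduction

Stochastic gradient descent (SGD) minimizes
$$F(w)=\int_\Omega f_\xi(w)\,dP(\xi)$$
using one sampled function $f_{\xi_k}$ per iteration. Turning the derivative of $f_{\xi_k}$ into a search direction requires an inner product. Köhne, Kreis, Schiela and Herzog (2023) emphasize that this is a choice of preconditioner. They develop step size control for a given inner product and leave its combination with preconditioning to future work.

The inner product can change the constant in the $O(1/k)$ rate by an arbitrarily large factor. We therefore ask whether a method that is not told the best inner product can perform as if it were.

### 1.1. Known Adaptive Preconditioning Strategies

**Newton-type and averaging strategies.** For a fixed problem with a continuous Hessian at the minimizer, adaptive stochastic approximation is asymptotically efficient (Lai and Robbins 1979; Wei 1987), as is averaged SGD (Polyak and Juditsky 1992). These results are not uniform over smooth strongly convex problems. Averaging also leaves the SGD iterates themselves unimproved; see Ge et al. (2019) and Vary et al. (2026) for their limitations.

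**Variance reduction.** Streaming SVRG (Frostig et al. 2015), ROOT-SGD (Li et al. 2022) and VISOR (Jiang and Pananjady 2026) have non-asymptotic bounds with a Hessian-dependent leading term. They use two gradients per sample, and these bounds assume a regular Hessian.

**Preconditioners from gradient statistics.** The online Newton step (Hazan, Agarwal and Kale 2007) and MetaGrad (van Erven and Koolen 2016) need one gradient per sample and no Hessian regularity. Their logarithmic regret bounds carry a factor $d$. The same factor arises when the noise covariance is used as a preconditioner (Section 2.1).

### 1.2. The Additional Function Evaluation

After each step, Köhne et al. evaluate $f_{\xi_k}(w_{k+1})$, at the cost of one forward pass, and use it to estimate scalar quantities such as the smoothness constant. The underlying difference
$$f_{\xi_k}(w_{k+1})-f_{\xi_k}(w_k)-\langle\nabla f_{\xi_k}(w_k),w_{k+1}-w_k\rangle \tag{1}$$
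is unaffected by the affine part of $f_{\xi_k}$. It therefore measures curvature equally well at every length scale. Gradients of different samples do not, because noise hides their differences once the iterates are close together.

### 1.3. Our Contribution

We show that the information in (1) changes what is achievable. All errors refer to the iterates, meaning the points at which samples are evaluated.

1. **Gradients alone lose $\sqrt d$.** Every such method loses a factor of order $\sqrt d$ against the best inner product on some quadratic with Gaussian noise and condition number $O(d)$ (Theorem 3.1). Over non-quadratic problems, a loss of $\sqrt d/\log d$ remains at arbitrarily late iterations (Corollary 3.2).
2. **One additional function value removes the loss.** For smooth convex samples and a strongly convex mean with known constants, we attain $(1+\delta)\tau/(2k)$ up to an explicit $O(k^{-3/2})$ remainder (Theorem 4.2). The constant $1/2$ is optimal.
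3. **Gradients alone can beat the factor $d$.** Suppose the noise is additive and Gaussian with known covariance, problem bounds are known, and the initial error is small. Then $\sqrt d$ is attained on quadratics (Proposition 5.1). For the cumulative error on general smooth strongly convex objectives, $d^{2/3}$ is attained up to logarithms (Theorem 5.2).

For non-quadratic objectives, we do not close the gap between the exponents $1/2$ and $2/3$.

### 1.4. Outline

Section 2 defines the benchmark and the two kinds of methods. Section 3 states the lower bounds, which are proved in Appendix A. Sections 4 and 5 prove the upper bounds with and without the additional evaluation.

## 2. Problem Setting

We write $|\cdot|$ for the Euclidean norm and $\|v\|_M^2=v^\top Mv$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 2.1.** A *stochastic optimization problem* (SOP) consists of convex, $L$-smooth functions $f_\xi:\mathbb R^d\to\mathbb R$ whose mean $F$ is $\mu$-strongly convex with minimizer $w^\star$, and for which $\Sigma=\mathbb E[\nabla f_\xi(w^\star)\nabla f_\xi(w^\star)^\top]$ is finite. We set $\kappa=L/\mu$ and $D(w)=F(w)-F(w^\star)$.

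For iterates $w_k$, the *cumulative error* is $\mathcal R_n=\sum_{k<n}\mathbb E D(w_k)$. We use the standard bound (Johnson and Zhang 2013)
$$\mathbb E|\nabla f_\xi(w)-\nabla f_\xi(w^\star)|^2\le 2L\,D(w). \tag{2}$$
We also use that a nonnegative $L$-smooth function $h$ satisfies
$$|\nabla h|^2\le 2Lh,\qquad h(y)\le 2h(x)+L|y-x|^2. \tag{3}$$

### 2.1. The Best Inner Product

**Definition 2.2.** A matrix $M\succ0$ is *admissible* if $F-\frac12\|\cdot\|_M^2$ is convex. We set $\tau_M=\operatorname{tr}(M^{-1}\Sigma)$ and $\tau=\inf_M\tau_M$, with the infimum over admissible $M$.

Every inner product becomes admissible after scaling by its strong convexity constant. Then $\tau_M$ is the noise at the minimizer divided by that constant, both measured in the chosen inner product. For a quadratic with Hessian $H$, we have $\tau=\operatorname{tr}(H^{-1}\Sigma)$. Admissibility implies
$$D(w)\le\tfrac12\|\nabla F(w)\|_{M^{-1}}^2. \tag{4}$$

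Suppose that $M$ is known and the samples are $L_M$-smooth in $\|\cdot\|_M$. Preconditioned SGD with step sizes $\alpha_k=1/(k+k_0)$ and $k_0\ge4L_M$ satisfies, by (2) in that norm,
$$\mathbb E\|w_{k+1}-w^\star\|_M^2\le(1-\alpha_k)\mathbb E\|w_k-w^\star\|_M^2-\alpha_k\mathbb ED(w_k)+2\alpha_k^2\tau_M .$$
Dividing by $\alpha_k$ and summing gives our benchmark,
$$\mathcal R_n\le 2k_0D(w_0)+2\tau_M\sum_{k<n}\frac1{k+k_0}. \tag{5}$$
If only $\tau_M$ and $\Sigma\succ0$ are known, one can use $\Sigma/\tau_M\preceq M$ instead. This replaces $\tau_M$ by $d\,\tau_M$.

### 2.2. Available Information

**Definition 2.3.** In iteration $k$, a *gradient method* observes $\nabla f_{\xi_k}(w_k)$ for a fresh sample $\xi_k$ and then chooses $w_{k+1}$. A *forward-pass method* also observes $f_{\xi_k}(w_k)$ and, after choosing $w_{k+1}$, the value $f_{\xi_k}(w_{k+1})$.

Both kinds may use randomization, unlimited computation and the constants of the problem class. Forward-pass methods have the information used in a regular step of the algorithm of Köhne et al.

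**Definition 2.4.** Let $C_0$ be a sufficiently large absolute constant. The class $\mathcal A_d(\varepsilon)$ consists of the SOPs
$$f_\xi(w)=F(w)+\langle\zeta,w\rangle,\qquad\zeta\sim N(0,I_d),$$
for which $F$ is $C_0$-smooth, $D(0)\le\varepsilon$, and some admissible $M$ has $\operatorname{tr}M^{-1}\le C_0d$. The subclass $\mathcal Q_d(\varepsilon)$ consists of those with $F(w)=\frac12w^\top Hw-\langle b,w\rangle$ and $H\preceq6I$.

In both classes, $\tau\le C_0d$, and we may take $\mu=1/(C_0d)$.

## 3. The Price of an Unknown Inner Product

**Theorem 3.1.** Let $d$ be sufficiently large and $4\le n\varepsilon\le d^{3/2}$. For every gradient method, even one that is told $b$, there is a problem in $\mathcal Q_d(\varepsilon)$ with
$$\mathbb P\Big(\sum_{k<n}D(w_k)>c\,n\varepsilon\Big)\ge c .$$

For $\varepsilon\le c$ and $n=\lfloor d^{3/2}/\varepsilon\rfloor$, this gives $\mathcal R_n\ge c\,d^{3/2}$. In contrast, (5) with $w_0=0$, $M=H$ and $k_0=d/\varepsilon$ gives $\mathcal R_n\le Cd\log d$. Summing over $k$ also shows that no gradient method can guarantee
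$$\mathbb ED(w_k)\le C\min\{\varepsilon,\ \rho\,\tau/k\}\quad\text{for all }k \tag{6}$$
on $\mathcal Q_d(\varepsilon)$ with $\rho=o(\sqrt d)$.

On a quadratic, a method could pay once for identifying $H$ from gradients at distant points. Over the larger class, no such initial phase helps.

**Corollary 3.2.** For sufficiently large $d$, every gradient method satisfies
$$\limsup_{k\to\infty}\ \sup_{\mathcal A_d(1)}\ k\,\mathbb ED(w_k)\ \ge\ c\,\frac{d^{3/2}}{\log d}.$$

**Remark 3.3.** Both results extend to methods that also observe $f_{\xi_k}(w_k)$, if the classes allow each $f_\xi$ to contain an independent additive Gaussian constant of arbitrary variance. Such a constant cancels in (1). The separation is therefore due to the second function value.

The proofs are given in Appendix A.

## 4. Adaptation with One Additional Forward Pass

We use $F$ itself as the mirror map, so that a step with stochastic gradient $g$ solves
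$$\nabla F(a^+)=\nabla F(a)-\alpha g .$$
This step involves no inner product. It requires only the Bregman divergence
$$B_a(s)=F(a+s)-F(a)-\langle\nabla F(a),s\rangle,$$
which (1) estimates. Woodworth, Mishchenko and Bach (2023) precondition in this way with an accessible proxy function. The resulting averaging of noise in the dual space also underlies streaming SVRG and ROOT-SGD.

### 4.1. Estimation of the Mirror Step

A *probe* at $s$ takes the two iterates $a$ and $a+s$ and records (1). It has mean $B_a(s)$ and lies in $[0,L|s|^2/2]$.

**Lemma 4.1.** Let $a,q\in\mathbb R^d$ and $\omega\in(0,\frac12]$. Set
$$\nu^2=\frac{\omega}{4\kappa^2d},\qquad m=\lceil\nu^{-4}\rceil,\qquad T=\lceil2\kappa\log(1/\omega)\rceil,\qquad Q=4dmT.$$
In $Q$ iterations, a forward-pass method can compute a point $a^+$ such that, for every admissible $M$:

1. $\mathbb E|\nabla F(a^+)-\nabla F(a)+q|^2\le2L\omega\|q\|_{M^{-1}}^2$.
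2. Each iterate $a+s$ used satisfies $\mathbb EB_a(s)\le6\|q\|_{M^{-1}}^2$.

*Proof.* We minimize $\phi(s)=B_a(s)+\langle q,s\rangle$ by the iteration $s_0=0$, $s_{t+1}=s_t-(p_t+q)/L$, and return $a^+=a+s_T$.

The vector $p_t$ estimates $\nabla B_a(s_t)$ by central differences of width $h=\nu|s_t|$, averaging $m$ probes at each point $s_t\pm he_i$. If $s_t=0$, we set $p_t=0$ and stay at $a$.

Each coordinate of $p_t$ has bias at most $Lh/4$. Each probe lies in $[0,2L|s_t|^2]$, so each coordinate has variance at most $L^2|s_t|^2/(2\nu^2m)$. Conditionally on $s_t$, therefore,
$$\mathbb E|p_t-\nabla B_a(s_t)|^2\le dL^2\nu^2|s_t|^2=\tfrac14\omega\mu^2|s_t|^2 .$$

Let $\psi_t=\phi(s_t)-\min\phi$. Smoothness and strong convexity give
$$\psi_{t+1}\le\Big(1-\frac1\kappa\Big)\psi_t+\frac{|p_t-\nabla B_a(s_t)|^2}{2L},\qquad |s_t|^2\le\frac4\mu(\psi_t+\psi_0).$$
Hence $\mathbb E\psi_{t+1}\le(1-\frac1{2\kappa})\mathbb E\psi_t+\frac{\omega}{2\kappa}\psi_0$. It follows that $\mathbb E\psi_t\le\psi_0$ for all $t$ and $\mathbb E\psi_T\le2\omega\psi_0$. Since $\psi_0\le\frac12\|q\|_{M^{-1}}^2$ and $|\nabla\phi(s_T)|^2\le2L\psi_T$, the first claim holds.

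For the second claim, $B_a(s)\ge\frac12\|s\|_M^2$ implies
$$B_a(s)=\phi(s)-\langle q,s\rangle\le\phi(s)+\|q\|_{M^{-1}}^2+\tfrac12B_a(s).$$
As $\mathbb E\phi(s_t)\le\phi(0)=0$, we obtain $\mathbb EB_a(s_t)\le2\|q\|_{M^{-1}}^2$. Finally, (3) gives $B_a(s_t\pm he_i)\le2B_a(s_t)+Lh^2\le3B_a(s_t)$. ∎

### 4.2. Convergence Analysis

**Algorithm 1.** The inputs are $w_0,\mu,L,\alpha,k_0$. Set $a_0=w_0$, $\omega=\alpha^4/(2\kappa)$ and $t_j=k_0(1-\alpha)^{-j}$. For $j=0,1,\dots$:

1. Average $N_j=\lceil\alpha t_{j+1}\rceil$ sampled gradients at $a_j$ to obtain $g_j$.
2. Compute $a_{j+1}$ by Lemma 4.1 with $a=a_j$ and $q=q_j:=\alpha g_j$.

**Theorem 4.2.** Consider any SOP. Let $0<\alpha\le c$ and
$$k_0\ge k_\star:=(Q+1)/\alpha^2=O\big(d^3\kappa^7\alpha^{-10}\log(\kappa/\alpha)\big).$$
For every admissible $M$ and every $k\ge0$, the iterates of Algorithm 1 satisfy
$$\mathbb ED(w_k)\le(1+C\sqrt\alpha)\left[\frac{\tau_M}{2(k+k_0)}+\Delta_M\Big(\frac{k_0}{k+k_0}\Big)^{3/2}\right],$$
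where $\Delta_M=\min\{\frac12\|\nabla F(w_0)\|_{M^{-1}}^2,\ \kappa D(w_0)/\alpha\}$.

*Proof.* The matrix $M'=(1-\alpha)M+\alpha\mu I$ is admissible. Writing $\|\cdot\|$ for $\|\cdot\|_{M'^{-1}}$, we have
$$\|v\|^2\le\min\big\{\|v\|_{M^{-1}}^2/(1-\alpha),\ |v|^2/(\alpha\mu)\big\}.$$
Put $\theta_j=\nabla F(a_j)$, $u_j=\mathbb E\|\theta_j\|^2$ and $v_j=\mathbb E\|g_j-\theta_j\|^2$.

We split each sampled gradient at $w^\star$ and apply Young's inequality, (2) and (4). Since $N_j\ge2\kappa/\alpha^2$,
$$v_j\le\frac1{N_j}\Big(\frac{1+\alpha}{1-\alpha}\tau_M+\frac{2\kappa}{\alpha^2}u_j\Big)\le(1+C\alpha)\frac{\tau_M}{\alpha t_{j+1}}+u_j. \tag{7}$$

Write $\theta_{j+1}=\theta_j-\alpha g_j+r_j$. We have $\mathbb E\|q_j\|^2=\alpha^2(u_j+v_j)$, and Lemma 4.1 gives $\mathbb E\|r_j\|^2\le\alpha^3\mathbb E\|q_j\|^2$. As $g_j$ is conditionally unbiased,
$$u_{j+1}\le(1+\alpha^2)\big[(1-\alpha)^2u_j+\alpha^2v_j\big]+2\alpha^3(u_j+v_j).$$
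Inserting (7) and multiplying by $t_{j+1}$ yields
$$t_{j+1}u_{j+1}\le(1-\alpha+C\alpha^2)\,t_ju_j+(1+C\alpha)\alpha\tau_M .$$
For small $\alpha$, the first factor is at most $\sqrt{1-\alpha}$. Thus
$$u_j\le\bar u_j:=(1+C\alpha)\frac{\tau_M}{t_j}+u_0\Big(\frac{k_0}{t_j}\Big)^{3/2},$$
and (7) gives $\mathbb E\|q_j\|^2\le C\alpha\bar u_j$.

By (4), every iterate $a_j+s$ in round $j$ satisfies
$$D(a_j+s)=D(a_j)+\langle\theta_j,s\rangle+B_{a_j}(s)\le\tfrac12\Big(\|\theta_j\|+\sqrt{2B_{a_j}(s)}\Big)^2 .$$
By Lemma 4.1 and Minkowski's inequality, its expected error is at most $\frac12(1+C\sqrt\alpha)\bar u_j$.

Round $i$ takes $N_i+Q\le(1+\alpha)(t_{i+1}-t_i)$ iterations, so $k+k_0\le(1+C\alpha)t_j$ throughout round $j$. Together with $u_0/2\le\Delta_M/(1-\alpha)$, this proves the claim. ∎

**Remark 4.3.** Taking the infimum over $M$ gives the leading term $(1+C\sqrt\alpha)\tau/(2k)$. Its constant $1/2$ is optimal: for a quadratic with known Hessian and additive Gaussian noise, $\tau/(2k)$ is the asymptotic minimax risk of estimating a Gaussian mean from $k$ samples.

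**Remark 4.4.** Fix $\alpha$ and start at $w_0=0$. For Algorithm 1, the left-hand side in Corollary 3.2 is at most $Cd$. On $\mathcal Q_d(\varepsilon)$ we have $\Delta_H\le\varepsilon$. If $k_0=d/\varepsilon\ge k_\star$, then $\mathcal R_n\le Cd\log d$ at $n=\lfloor d^{3/2}/\varepsilon\rfloor$, where every gradient method has worst-case cumulative error at least $c\,d^{3/2}$.

## 5. Adaptation with Gradients Alone

In this section, $\nabla f_\xi=\nabla F+\zeta$ with $\zeta\sim N(0,I)$. A known nonsingular covariance reduces to this case by a linear change of variables, which preserves $\tau$.

The method knows $L$, a bound $\varepsilon\ge D(w_0)$, and a number $\bar\tau\ge\operatorname{tr}M^{-1}$ for some unknown admissible $M$. Note that $M\succeq I/\bar\tau$ and $L\bar\tau\ge d$.

### 5.1. Quadratic SOPs

The next result matches the limit on $\rho$ in (6). Its proof is a spectral computation of a kind familiar from the analysis of momentum on quadratics (Flammarion and Bach 2015; Aybat et al. 2020).

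**Proposition 5.1.** If $F$ is quadratic and $\varepsilon\le d/L$, there is a gradient method with $\mathbb ED(w_k)\le C\min\{\varepsilon,\sqrt d\,\bar\tau/k\}$ for all $k$.

*Proof.* We describe one stage, starting from $x_0$ with $\mathbb ED(x_0)\le\varepsilon$. Let $\mathcal T(y)$ be the result of $m=\lceil8\bar\tau/\varepsilon\rceil$ SGD steps from $y$ with step size $\alpha=\varepsilon/(8d)$. Set
$$x_1=\mathcal T(x_0),\qquad x_{t+1}=\mathcal T(2x_t-x_{t-1}),$$
and return the average of $x_1,\dots,x_N$, where $N=\lceil6\sqrt d\rceil$.

Translate $w^\star$ to zero and consider an eigendirection with eigenvalue $\lambda$. There $\mathcal T(y)=qy+\eta$, where $q=(1-\alpha\lambda)^m$ and $\eta$ is independent and centered. Moreover,
$$\lambda\operatorname{Var}\eta\le2\alpha(1-q),\qquad\frac1{1-q}\le1+\frac1{\alpha m\lambda}\le2d .$$
With $z=q+\mathrm i\sqrt{q(1-q)}$, the recursion has the solution
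$$x_t=\operatorname{Re}(z^t)\,x_0+\sum_{j=1}^t\frac{\operatorname{Im}z^{j}}{\operatorname{Im}z}\,\eta_{t+1-j}.$$

Since $|z|^2=q$, the squared noise coefficients sum to at most $(1-q)^{-2}$. Summing over all directions, the noise contributes at most $\alpha d+\bar\tau/m\le\varepsilon/4$ to $\mathbb ED(x_t)$. By convexity, the same bound holds for the average.

Since $|1-z|^2=1-q$, we have $|\frac1N\sum_{t=1}^Nz^t|^2\le8d/N^2\le\frac14$. The output therefore has expected error at most $\varepsilon/2$.

Each $x_t$ has expected error at most $5\varepsilon/4$. The points $2x_t-x_{t-1}$, and the SGD iterates started from them, thus have expected error at most $C\varepsilon$. The stage lasts $Nm\le C\sqrt d\,\bar\tau/\varepsilon$ iterations. Repeating it with $\varepsilon/2,\varepsilon/4,\dots$ proves the claim. ∎

### 5.2. General Strongly Convex Objectives

Without a fixed eigenbasis, we use the fact that constant-step SGD is a Langevin algorithm. Its output estimates the gradient of a smoothed objective, the local entropy of Chaudhari et al. (2017). The variance of this estimate is controlled by $\operatorname{tr}M^{-1}$, although the algorithm does not know $M$.

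We use two known results for a density $\pi\propto e^{-U}$ on $\mathbb R^d$.

- If $U-\frac12\|\cdot\|_S^2$ is convex with $S\succ0$, then $\operatorname{Cov}(\pi)\preceq S^{-1}$ (Brascamp and Lieb 1976).
- Let $U$ be $m_0$-strongly convex and $m_1$-smooth, and let $h\le2/(m_0+m_1)$. After $m$ steps $w\leftarrow w-h\nabla U(w)+\sqrt{2h}\,\zeta$, the law $\nu_m$ satisfies (Dalalyan and Karagulyan 2019, Theorem 1)
$$W_2(\nu_m,\pi)\le(1-m_0h)^mW_2(\nu_0,\pi)+1.65\,\frac{m_1}{m_0}\sqrt{hd}. \tag{8}$$

**Theorem 5.2.** Let $\ell=\log(3L\bar\tau)$ and $\varepsilon\le d/(100L^2\bar\tau)$. Under the assumptions of this section, there is a gradient method with
$$\mathcal R_n\le C\,d^{2/3}\,\bar\tau\,\ell^2\log(2+n\varepsilon/\bar\tau)\qquad\text{for all }n.$$

*Proof.* Set
$$\mu=\frac1{\bar\tau},\quad\gamma=d^{-1/3},\quad\lambda=\frac\mu{\gamma^2},\quad\eta=\frac{\varepsilon}{1000\,d\ell},\quad\alpha=2\eta,\quad\beta=\frac\gamma{1000}.$$
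Then $\mu\le\lambda\le L$ and $\alpha\le1/(2L)$. Let $\Phi_y(w)=D(w)+\frac\lambda2|w-y|^2$ and $D_\lambda(y)=\min\Phi_y\le D(y)$. We construct a stage that reduces a bound $\mathbb ED_\lambda(x_0)\le\varepsilon$ to $\varepsilon/2$.

*The smoothed objective.* Let $\pi_y\propto e^{-\Phi_y/\eta}$, with mean $p(y)$. Define $G(y)=-\eta\log\int e^{-\Phi_y/\eta}$, shifted by a constant so that its minimum $G(y^\star)$ is zero. Then
$$\nabla G(y)=\lambda(y-p(y)),\qquad\nabla^2G(y)=\lambda I-\frac{\lambda^2}\eta\operatorname{Cov}(\pi_y).$$
The Brascamp–Lieb inequality gives $\operatorname{Cov}(\pi_y)\preceq\eta(M+\lambda I)^{-1}$. Hence
$$\tfrac\mu2I\preceq\nabla^2G\preceq\lambda I,\qquad\lambda\operatorname{tr}\operatorname{Cov}(\pi_y)\le\lambda\eta\bar\tau\le\beta\varepsilon. \tag{9}$$
Comparing $\Phi_y$ with quadratics of curvature $\lambda$ and $L+\lambda$ shows that $G-D_\lambda$ has oscillation at most $\frac12\eta d\ell$. Both functions have minimum zero, so $|G-D_\lambda|\le\varepsilon/2000$.

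*The inner loop.* Let $\mathcal T(y)$ be the result of $m=\lceil8\ell/(\alpha\lambda)\rceil$ SGD steps on $\Phi_y$ from $y$, with step size $\alpha$. This is the Langevin iteration for $U=\Phi_y/\eta$ with $h=\alpha\eta$. By (3) and (9), $\lambda W_2(\delta_y,\pi_y)^2\le2G(y)+\varepsilon$. Thus (8) and the bound on $\varepsilon$ give
$$\lambda W_2(\operatorname{law}\mathcal T(y),\pi_y)^2\le2e^{-16\ell}(2G(y)+\varepsilon)+\frac{50L^2\eta^2d}{\lambda}\le\beta^2(G(y)+\varepsilon). \tag{10}$$

*The outer loop.* We apply an accelerated scheme as in Lan (2012). Starting from $z_0=x_0$, for $t<N=\lceil40/\gamma\rceil$ set
$$y_t=(1-\gamma)x_t+\gamma z_t,\qquad x_{t+1}=\mathcal T(y_t),\qquad z_{t+1}=z_t+(x_{t+1}-y_t)/\gamma .$$
Put
$$e_t=x_{t+1}-p(y_t),\qquad v_t=(1-\gamma)x_t+\gamma y^\star,\qquad E_t=G(x_t)+\tfrac\mu2|z_t-y^\star|^2.$$
We have $\nabla G(y_t)=\lambda(y_t-x_{t+1}+e_t)$, so smoothness and convexity give
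$$G(x_{t+1})\le G(v_t)+\tfrac\lambda2\big(|y_t-v_t|^2-|x_{t+1}-v_t|^2\big)+\lambda\langle e_t,x_{t+1}-v_t\rangle .$$
Since $y_t-v_t=\gamma(z_t-y^\star)$ and $x_{t+1}-v_t=\gamma(z_{t+1}-y^\star)$, this yields
$$E_{t+1}\le E_t-\gamma G(x_t)+\lambda|e_t|^2+\lambda\langle e_t,p(y_t)-v_t\rangle .$$

By (3), $G(y_t)\le2E_t$ and $\sqrt\lambda\,|p(y_t)-v_t|\le4\sqrt{E_t}$. Conditionally on the past, (9) and (10) give
$$\lambda|\mathbb Ee_t|^2\le\beta^2(2E_t+\varepsilon),\qquad\lambda\mathbb E|e_t|^2\le2\beta\varepsilon+2\beta^2(2E_t+\varepsilon).$$
Therefore $a_t=\mathbb EE_t+\varepsilon$ satisfies
$$a_{t+1}\le(1+10\beta)a_t-\gamma\,\mathbb EG(x_t).$$

We have $E_0\le3G(x_0)$, so $a_0\le5\varepsilon$. Also $10\beta N\le0.41$. It follows that $a_t\le10\varepsilon$ and $\gamma\sum_{t<N}\mathbb EG(x_t)\le10\varepsilon$. The average $\bar x$ of $x_0,\dots,x_{N-1}$ thus has $\mathbb EG(\bar x)\le\varepsilon/4$, and hence $\mathbb ED_\lambda(\bar x)\le\varepsilon/2$.

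*The error of the iterates.* Consider an inner loop started at $y$, and let $\hat w$ minimize $\Phi_y$. Since $\alpha\le1/(2L)$,
$$\mathbb E|w_{i+1}-\hat w|^2\le\mathbb E|w_i-\hat w|^2-2\alpha\,\mathbb E[\Phi_y(w_i)-D_\lambda(y)]+\alpha^2d .$$
Using $D\le\Phi_y$ and $\lambda|y-\hat w|^2\le2D_\lambda(y)$, we obtain
$$\sum_{i<m}\mathbb ED(w_i)\le m\big(2D_\lambda(y)+\eta d\big).$$
As $\mathbb ED_\lambda(y_t)\le C\varepsilon$, the stage contributes at most $CNm\varepsilon\le Cd^{2/3}\bar\tau\ell^2$ to the cumulative error.

We repeat the stage with $\varepsilon/2,\varepsilon/4,\dots$. Stage $j$ lasts at least $2^j\bar\tau/\varepsilon$ iterations, so at most $C\log(2+n\varepsilon/\bar\tau)$ stages begin before iteration $n$. ∎

## 6. Discussion

The evaluation that Köhne et al. use for step size control carries enough information to match the leading error term of every preconditioner. A method that sees each sample at only one point cannot do this uniformly over the problem class.

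Algorithm 1 establishes what is possible and is not proposed as a practical method. Its parameter $k_\star$ is a large polynomial, and it needs bounds on $\mu$ and $L$. Pessimistic bounds enlarge $k_\star$ and the remainder but leave the leading constant unchanged.

The lower bounds concern evaluation points. They do not apply to a separate output, such as an average of iterates with large error.

For quadratics with additive Gaussian noise, the price of using gradients alone is of order $\sqrt d$. For general strongly convex objectives with such noise, its exponent lies in $[1/2,2/3]$, and its exact value remains open.

## Appendix A. Proofs for the Lower Bounds

Braverman et al. (2020) prove lower bounds for exact gradients by showing that a Wishart Hessian retains a small eigenvalue in the directions not yet queried. We follow this idea, but noisy gradients reveal a little about every direction. We therefore use a Gaussian matrix conditioned to be positive definite. After an auxiliary observation and a congruence transformation, its posterior has the same form.

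Let $W$ be a symmetric $d\times d$ matrix with density proportional to $\exp(-\frac d4\operatorname{tr}W^2)$. For symmetric $Z$, let $\nu_Z$ be the law of $Z+W$ conditioned on $Z+W\succ0$.

By Prékopa's theorem, $S_Z(t)=\mathbb P(Z+W\succ tI)$ is log-concave. It is proportional to $\int_{B\succ0}\exp(-\frac d4\|B+tI-Z\|_F^2)\,dB$. Differentiating its logarithm twice at zero shows that $B\sim\nu_Z$ satisfies
$$\pi_Z:=-(\log S_Z)'(0)=\tfrac d2\,\mathbb E\operatorname{tr}(B-Z)\ge0,\qquad\operatorname{Var}(\operatorname{tr}B)\le2. \tag{11}$$

### A.1. A Small Trace Forces a Small Eigenvalue

The next lemma holds for arbitrary $Z$. Its proof uses integration by parts, as in the Schwinger–Dyson equations of random matrix theory.

**Lemma A.1.** Let $B\sim\nu_Z$ and $0<s\le1$. If $\mathbb E\operatorname{tr}B\le(2-s)d$, then
$$\mathbb P(\lambda_{\min}(B)>t)\le\exp(-d^2s^2t/10)\qquad\text{for all }t\ge0.$$

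*Proof.* By log-concavity, it suffices to show $\pi_Z\ge d^2s^2/10$. By (11), $\operatorname{tr}Z\le(2-s)d$. Put $z=s/2$ and $G=(B+zI)^{-1}$.

We first show that $\varphi=\operatorname{tr}(ZG)-\frac1d\operatorname{tr}Z\operatorname{tr}G$ has nonpositive mean. Let $\Omega_{ij}=e_ie_j^\top-e_je_i^\top$, and let $\partial_{ij}$ denote the derivative along $B\mapsto e^{t\Omega_{ij}}Be^{-t\Omega_{ij}}$. These flows preserve Lebesgue measure, positive definiteness and the eigenvalues. The identity
$$\sum_{i<j}[\Omega_{ij},[\Omega_{ij},G]]=-2dG+2\operatorname{tr}(G)I$$
gives $\sum_{i<j}\partial_{ij}^2\varphi=-2d\varphi$. Moreover, $\partial_{ij}\varphi=-2[G,Z]_{ij}$, and the corresponding derivative of the log-density is $-d[B,Z]_{ij}$. Integration by parts yields
$$2\,\mathbb E\varphi=\mathbb E\langle[G,Z],[B,Z]\rangle_F .$$
In an eigenbasis of $B$, this inner product equals
$$\sum_{k,l}Z_{kl}^2\Big(\frac1{\lambda_k+z}-\frac1{\lambda_l+z}\Big)(\lambda_k-\lambda_l)\le0 .$$

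Next, we apply the divergence theorem on the positive definite cone to the field $BG=I-zG$. Almost every boundary point has a normal $uu^\top$ with $Bu=0$, so there is no boundary term. The divergence of the field is $\frac z2[(\operatorname{tr}G)^2+\operatorname{tr}G^2]$. Hence
$$\tfrac d2\,\mathbb E\operatorname{tr}[(B-Z)(I-zG)]\ge\tfrac z2\,\mathbb E(\operatorname{tr}G)^2 .$$
Write $g=\operatorname{tr}G/d>0$. Using $\operatorname{tr}(BG)=d(1-zg)$ and $\mathbb E\varphi\le0$, we conclude
$$\pi_Z\ge\frac{zd^2}2\,\mathbb E\big[1-(2-s+z)g+g^2\big]\ge\frac{sd^2}4\Big[1-\Big(1-\frac s4\Big)^2\Big]\ge\frac{d^2s^2}{10}.\qquad∎$$

### A.2. The Random Hessian

From now on, let $s=d^{-1/2}$, $a=2-10s$ and $A\sim\nu_{aI}$. Denote the eigenvalues of $A$ by $\lambda_1<\dots<\lambda_d$, and put $T=\sum_{i\ge2}1/\lambda_i$.

We use two estimates of Ledoux and Rider (2010, Theorems 1 and 4). For $0<x\le c$,
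$$\mathbb P(\lambda_{\max}(W)\le2-x)\ge c\,e^{-Cd^2x^3},\qquad\mathbb P(\lambda_{\max}(W)\ge3)\le Ce^{-cd}. \tag{12}$$

**Lemma A.2.** For large $d$ and all $t\in(0,\infty]$,
$$\mathbb E\big[(1+T/d)\,\mathbf 1_{\{\lambda_1\le t\}}\big]\le C\min\{1,dt\}.$$
Moreover, $\mathbb P(\lambda_d>5)$ and $\mathbb P(\operatorname{tr}A>ad+\frac12\sqrt d)$ tend to zero as $d\to\infty$.

*Proof.* Write $S=S_{aI}$. By (12), $-\log S(2s)\le C\sqrt d$. The function $-\log S$ is nonnegative and convex, so its derivative is at most $Cd$ on $(-\infty,s]$. Consequently,
$$S(-1/d)-S(t-1/d)\le C\min\{1,dt\}\,S(0). \tag{13}$$

The ordered eigenvalues of the unconditioned matrix $aI+W$ have density proportional to
$$\prod_{i<j}(\lambda_j-\lambda_i)\prod_ie^{-d(\lambda_i-a)^2/4}.$$
Replace $\lambda_1>0$ by $\lambda_1-1/d$. This multiplies the first product by at least $1+T/d$ and the second by at least $e^{-2}$. Integrating over $0<\lambda_1\le t$, dividing by $S(0)$ and using (13) proves the first claim.

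The bound on $\lambda_d$ follows from (12) and $S(0)\ge e^{-C\sqrt d}$. Finally, $\pi_{aI}\le Cd$ and (11) give $\mathbb E\operatorname{tr}A\le ad+C$, so Chebyshev's inequality proves the last claim. ∎

### A.3. Proof of Theorem 3.1

Let $\delta>0$ be a small absolute constant, to be chosen at the end. In this proof, $C$ does not depend on $\delta$, and $d$ is large in terms of $\delta$. Set
$$\vartheta=\delta^4/8,\qquad\mu=\vartheta/d,\qquad\sigma^2=\delta\mu\varepsilon .$$
Take $H=A+\mu I$ and an independent $b\sim N(0,\sigma^2I)$. Let $b_i$ be the coordinates of $b$ in an eigenbasis of $A$, and let $u$ be a unit eigenvector for $\lambda_1$.

Define the success event
$$\mathcal S=\Big\{\sum_{k<n}D(w_k)\le\delta^3n\varepsilon/16\Big\}.$$
Suppose, for contradiction, that a gradient method has $\mathbb P(\mathcal S^c)\le\delta$ on every problem in $\mathcal Q_d(\varepsilon)$.

**Step 1: good instances.** Let $\mathcal G$ be the event
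$$\lambda_d\le5,\qquad T\le\frac d\delta,\qquad\delta^2\le\frac{b_1^2}{\sigma^2}\le\frac1\delta,\qquad\sum_{i\ge2}\frac{b_i^2}{\lambda_i}\le\frac{\sigma^2T}\delta .$$
On $\mathcal G$, we have $\operatorname{tr}H^{-1}\le2d/\vartheta$ and $2D(0)=b^\top H^{-1}b\le2\varepsilon$. The problem thus belongs to $\mathcal Q_d(\varepsilon)$ if $C_0\ge2/\vartheta$.

Given $A$, the two conditions on $b$ fail with probability at most $3\delta$. Given an instance in $\mathcal G$, the method fails with probability at most $\delta$. With $\mathcal B=(\mathcal G\cap\mathcal S)^c$, Lemma A.2 and Markov's inequality therefore give
$$\mathbb P(\mathcal B)\le C\delta,\qquad\mathbb P(\mathcal B,\ \lambda_1\le\mu)\le C\delta\vartheta,\qquad\mathbb P(\lambda_1\le\delta\mu)\le C\delta\vartheta. \tag{14}$$

**Step 2: the posterior.** Given $b$, the observations are equivalent to $y_k=Aw_k+\zeta_k$ for $k<n$. Define
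$$\Gamma=\frac1d\sum_{k<n}w_kw_k^\top,\qquad K=I+\Gamma,\qquad B=K^{1/2}AK^{1/2}.$$
For the analysis, we also reveal $\Gamma^{1/2}A\Gamma^{1/2}+W'$, where $W'$ is an independent copy of $W$. Let $\mathcal F$ be generated by this matrix, $b$, the $y_k$ and the method's random seed.

Each $w_k$ is determined by earlier observations, $b$ and the seed. By Bayes' formula, the log-density of $A$ given $\mathcal F$ is therefore quadratic on the positive definite cone. Its quadratic part is
$$-\tfrac d4\big[\operatorname{tr}A^2+2\operatorname{tr}(A\Gamma A)+\operatorname{tr}(\Gamma A\Gamma A)\big]=-\tfrac d4\operatorname{tr}B^2 .$$
The linear bijection $A\mapsto B$ preserves the cone. Hence, given $\mathcal F$, the matrix $B$ has law $\nu_Z$ for some $\mathcal F$-measurable $Z$.

**Step 3: small errors keep the trace small.** We have $w_k^\top Aw_k\le4D(w_k)+4D(0)$. On $\mathcal G\cap\mathcal S$, it follows that
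$$\operatorname{tr}B=\operatorname{tr}A+\frac1d\sum_{k<n}w_k^\top Aw_k\le\operatorname{tr}A+8\sqrt d .$$
By Lemma A.2 and (14), the event $\operatorname{tr}B\le(2-s)d-2$ has probability at least $3/4$. With probability at least $1/2$, its conditional probability given $\mathcal F$ is thus at least $1/2$. In that case, the variance bound in (11) implies $\mathbb E[\operatorname{tr}B\mid\mathcal F]\le(2-s)d$. Lemma A.1 now gives
$$\mathbb P(\lambda_{\min}(B)\le\mu)\ge\tfrac12\big(1-e^{-\vartheta/10}\big)\ge\vartheta/40. \tag{15}$$

**Step 4: success removes the small eigenvalue.** We claim that $B\succ\mu I$ on $\mathcal G\cap\mathcal S\cap\{\delta\mu<\lambda_1\le\mu\}$.

On this event, the component of $w^\star=H^{-1}b$ along $u$ has squared $H$-norm
$$e=\frac{b_1^2}{\lambda_1+\mu}\ge\frac{\delta^3\varepsilon}2 .$$
The remaining component has squared $H$-norm at most $\sigma^2d/\delta^2\le e/4$. By convexity, the mean iterate $\bar w=\frac1n\sum_{k<n}w_k$ satisfies $\|\bar w-w^\star\|_H^2\le e/4$.

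Write $\bar w=\gamma u+r$ with $r\perp u$. The triangle inequality gives
$$\gamma^2\ge\frac e{8\mu},\qquad|r|^2\le\frac e{\lambda_2}\le\frac{ed}\delta,\qquad\text{and hence}\qquad\frac{|r|^2}{\gamma^2}\le\delta^3 .$$
Thus $uu^\top\preceq2\gamma^{-2}\bar w\bar w^\top+2\delta^3I$. Using $n\varepsilon\ge4$, we obtain
$$\mu A^{-1}\preceq\frac1\delta uu^\top+\mu TI\preceq\frac4{d\varepsilon}\bar w\bar w^\top+3\delta^2I\prec\frac nd\bar w\bar w^\top+I\preceq K .$$
This is equivalent to $B\succ\mu I$, proving the claim.

The claim and (14) imply $\mathbb P(\lambda_{\min}(B)\le\mu)\le C\delta\vartheta$, because $K\succeq I$ gives $\lambda_{\min}(B)\ge\lambda_1$. For small $\delta$, this contradicts (15). ∎

### A.4. Proof of Corollary 3.2

Suppose that a gradient method satisfies $k\,\mathbb ED(w_k)\le\rho$ on $\mathcal A_d(1)$ for all $k\ge k_1\ge1$. Choose $\varepsilon\le1/k_1$ and $r^2=2C_0d\varepsilon$. Every problem in $\mathcal Q_d(\varepsilon)$ then has $|w^\star|\le r$.

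Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,2]$, $\chi=0$ on $[8,\infty)$ and $|x\chi'(x)|\le2$. For a quadratic $F$ from $\mathcal Q_d(\varepsilon)$, define
$$\hat F(w)=\tfrac12\chi(|w|/r)\,w^\top Hw-\langle b,w\rangle+C_1(|w|-r)_+^2 .$$
The cutoff changes the Hessian by at most an absolute constant, and only where $|w|\ge2r$. There the last term has Hessian at least $C_1I$. For a large absolute constant $C_1$, the function $\hat F-F$ is therefore convex, and it vanishes on $\{|w|\le r\}$.

Consequently, $\hat F$ has the same minimizer, its error satisfies $\hat D\ge D$, and $H$ is admissible for it. Its smoothness constant is absolute, so it defines a problem in $\mathcal A_d(1)$.

Up to the known gradient of the last term, $\nabla\hat F(w)=J_wHw-b$, where
$$J_w=\chi(x)I+\tfrac12x\chi'(x)\frac{ww^\top}{|w|^2},\qquad x=|w|/r,\qquad\|J_w\|\le1 .$$
A method that is told $b$ can thus simulate a sampled gradient of $\hat F$ from one of $F$. It forms $J_w(Hw+\zeta)+(I-J_w^2)^{1/2}\zeta'$ with an independent standard Gaussian $\zeta'$. If $|w|\ge8r$, then $J_w=0$, and it queries $F$ at the origin instead.

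The resulting iterates $w_k'$ on $F$ satisfy $D(w_k')\le\min\{\hat D(w_k),Cd\varepsilon\}$. We apply Theorem 3.1 with $n=\lfloor d^{3/2}/\varepsilon\rfloor$ and split the sum at $k=1/\varepsilon$. This gives
$$c\,d^{3/2}\le Cd+\rho\,(1+\tfrac32\log d),$$
which proves the claim. ∎

### A.5. Proof of Remark 3.3

Let the additive constant be $c_\xi\sim N(0,\varsigma^2)$. Then
$$f_\xi(w)=\langle\nabla f_\xi(w),w\rangle+c_\xi+h(w),\qquad h(w)=F(w)-\langle\nabla F(w),w\rangle .$$
A gradient method can simulate this value except for the unknown part of $h$. If that part is bounded by $\Lambda$ at the iterates, omitting it changes the law of $n$ iterations by at most $n\Lambda/\varsigma$ in total variation.

For Theorem 3.1, we stop the method when it leaves a ball so large that a single iterate outside has error above $n\varepsilon$. On this ball, $h$ is bounded uniformly over the class. For Corollary 3.2, the unknown part of $h$ is bounded by $Cr^2$ everywhere, and the proof uses only truncated errors. In both cases, taking $\varsigma$ large enough preserves the conclusion with a smaller constant $c$. ∎
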